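\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{prp}{Proposition}
\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cD}{\mathcal D}
\newcommand{\tD}{\tilde{\mathcal D}}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\T}{\mathsf T}

\title{\LARGE \bf Data Poisoning Attacks on Informativity for Observability:\\
A Short Proof by an Eigenvalue Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Takaki, Cetinkaya, and Ishii on poisoning the data of a linear system. Their attack adds a chosen direction to the weakly unobservable coefficient space. If some model explains the attacked data, the attack also places a prescribed unobservable eigenpair in the model set, so that informativity for strong observability is lost. We subtract the injected eigenvalue from the dynamics and read all three conclusions off one kernel vector. No informativity criterion or other result of geometric control is used. An example shows that the existence of a model, which is implicit in the original non-informativity claim, cannot be dropped. For nonsingular attacks, we determine exactly when such a model exists.
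\end{abstract}

\section{Introduction}
Finitely many noisy measurements rarely single out one model. The informativity approach therefore certifies a property only when every model consistent with the data has it \cite{Informativity}. For strong observability, Eising and Trentelman \cite{Eising} gave two necessary and sufficient tests. One is a rank condition on a matrix pencil, and the other is a condition on an invariant subspace computed from the data.

Such certificates can be attacked through the data. Poisoning has been studied for least-squares identification \cite{Russo} and for controller synthesis \cite{Digge,Tsuboi}. Takaki, Cetinkaya, and Ishii \cite{Takaki} directed it at strong observability, multiplying each data matrix by a rank-one update of the identity. Their main result \cite[Theorem~1]{Takaki} says that the invariant subspace grows, that a malicious eigenpair enters the model set, and that informativity is lost.

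The proof in \cite{Takaki}, the only one we know of, treats these claims by different means. It verifies invariance separately for the old subspace and for the new direction. It then picks a consistent model and corrects it along the malicious state. Finally, it deduces the loss of informativity from the geometric test of \cite{Eising}, and so depends on the theory of output-nulling subspaces behind that test.

Our main contribution is a proof that is shorter and has no such dependence. After a shift by the injected eigenvalue, the attack direction is a kernel vector. The subspace claim becomes a single chain of inclusions. The malicious model is given by a formula in the attacked data, and it violates the definition of strong observability directly. The tools are not new. The shifted matrix is the pencil of \cite{Eising}, which extends the data-driven Hautus test of \cite{Informativity}. The idea of passing from a kernel vector of this pencil to a bad model appears in \cite[proof of Theorem~4]{Eising}, where it is carried out by correcting a given model. We use Penrose's solution of a linear matrix equation \cite{Penrose} instead.

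We add two complements. First, the non-informativity claim needs the attacked model set to be nonempty. This is a standing assumption of \cite[Section~III]{Eising}, inherited but not repeated in \cite[Theorem~1(iii)]{Takaki}. We characterize it for nonsingular attacks and show that the claim is false without it. Second, we prove the norm bound for noise-free data and attacks on the successor states alone, which is stated without proof in \cite[Theorem~2]{Takaki}.

Section~II fixes the setting. Section~III recalls the attack and proves the main theorem. The norm bound is in Section~IV, the counterexample is in Section~V, and Section~VI concludes.

\section{Problem formulation}
\subsection{Preliminaries}
We work in the setting of \cite{Eising,Takaki}. The plant is
\begin{equation}\label{plant}
\begin{split}
x_{k+1}&=A_{\rm true}x_k+Bu_k+Ew_k,\\
y_k&=Cx_k+Du_k+Fw_k,
\end{split}
\end{equation}
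with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $y_k\in\mathbb R^p$. Only $A_{\rm true}$ and the noise $w_k$ are unknown. The data $\cD=(X_-,X_+,U_-,Y_-)$ are the matrices with columns $x_k$, $x_{k+1}$, $u_k$, and $y_k$, respectively, for $k=0,\dots,T-1$. Fix $M$ and $N$ with
\begin{equation}\label{MN}
\ker\begin{bmatrix}M&N\end{bmatrix}=\im\begin{bmatrix}E\\F\end{bmatrix},
\end{equation}
and put $P:=X_-$ and
\[
R:=M(X_+-BU_-)+N(Y_--CX_--DU_-).
\]
The model set is
\[
\Sigma(\cD):=\{A\in\mathbb R^{n\times n}\mid MAP=R\}.
\]

\begin{dfn}\label{def:inf}
A model $A$ is strongly observable if every trajectory of $x_{k+1}=Ax_k+Bu_k$, $y_k=Cx_k+Du_k$ with $y\equiv0$ has $x_0=0$. The data are informative for strong observability if every $A\in\Sigma(\cD)$ is strongly observable.
\end{dfn}

\begin{dfn}
The maximum weakly unobservable coefficient space $\cJ^*(\cD)$ is the largest subspace $\cK\subseteq\mathbb R^T$ with
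\begin{equation}\label{inv}
\begin{bmatrix}R\\CP\end{bmatrix}\cK\subseteq MP\cK\times\{0\}+\cW,
\quad \cW:=\im\begin{bmatrix}MB\\D\end{bmatrix}.
\end{equation}
\end{dfn}
\vspace{1mm}

It exists because \eqref{inv} is preserved under sums of subspaces. We abbreviate $\cJ:=\cJ^*(\cD)$. By \eqref{plant} and \eqref{MN}, we have $R=MA_{\rm true}P$. Thus $R$ and $CP$ vanish on $\ker P$, and
\begin{equation}\label{ker}
\ker P\subseteq\cJ\cap\ker R.
\end{equation}
We write $H^\dagger$ for the pseudoinverse of a matrix $H$. The only property we need is $HH^\dagger H=H$.

\subsection{Problem formulation}
The attacker replaces each block $Z\in\{X_-,X_+,U_-,Y_-\}$ by $\tilde Z=\Phi_ZZ$. The definitions above apply equally to the resulting data $\tD$, whose matrices are marked by a tilde. The problem is to describe $\cJ^*(\tD)$ and $\Sigma(\tD)$ for the maps $\Phi_Z$ of \cite{Takaki}.

\section{Attack design}
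\subsection{Malicious trajectories}
The attacker chooses $\lambda\in\mathbb R$, an input $\tilde u_0$, and a state $\tilde x_0\ne0$ with $C\tilde x_0=0$. The four blocks are assigned the targets
\begin{equation}\label{targets}
\begin{aligned}
z_{X_-}&=\tilde x_0,& z_{X_+}&=\lambda\tilde x_0+B\tilde u_0,\\
z_{U_-}&=\tilde u_0,& z_{Y_-}&=D\tilde u_0.
\end{aligned}
\end{equation}
They form one noise-free step of any model that has the eigenpair $(\lambda,\tilde x_0)$.

\subsection{The attack and its feasibility}
Algorithm~1 of \cite{Takaki} selects $v\in\cJ^\perp$ and vectors $\xi_Z$ with
\begin{equation}\label{design}
\xi_Z^\T Z\cJ=\{0\},\qquad \xi_Z^\T Zv=1,
\end{equation}
and applies $\Phi_Z=I+(z_Z-Zv)\xi_Z^\T$. In other words,
\begin{equation}\label{attack}
\tilde Z=Z+(z_Z-Zv)\xi_Z^\T Z.
\end{equation}
The feasibility hypothesis of \cite[Theorem~1]{Takaki} serves only to make this selection possible. For completeness, we prove the relevant statement from \cite[Lemma~2 and Proposition~1]{Takaki}. It is not used in the proof of Theorem~\ref{main}.

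\begin{prp}\label{feas}
Vectors $v\in\cJ^\perp$ and $\xi_Z$ satisfying \eqref{design} exist if and only if $\dim Z\cJ<\operatorname{rank}Z$ for all four blocks. If, in addition, $z_Z\notin Z\cJ$ for all blocks, they can be chosen so that every $\Phi_Z$ is nonsingular.
\end{prp}
\proof
Condition \eqref{design} gives $Zv\notin Z\cJ$, which proves necessity. Conversely, since $\im Z=Z\cJ+Z\cJ^\perp$, each set $\{v\in\cJ^\perp\mid Zv\in Z\cJ\}$ is a proper subspace of $\cJ^\perp$. Finitely many proper subspaces cannot cover a real vector space, so some $v$ avoids all four. Choose $\xi_Z\in(Z\cJ)^\perp$ with $\xi_Z^\T Zv\ne0$ and normalize it. If $z_Z\notin Z\cJ$, the same covering fact lets us also require $\xi_Z^\T z_Z\ne0$. Finally, $\det\Phi_Z=1+\xi_Z^\T(z_Z-Zv)=\xi_Z^\T z_Z$.
\endproof

\subsection{Subspaces and models after the attack}
The following is \cite[Theorem~1]{Takaki}, with an explicit model in (ii) and with the nonemptiness assumption written out in (iii).

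\begin{thm}\label{main}
Let $\tD$ be given by \eqref{targets}--\eqref{attack}. Then:
\begin{enumerate}
\item[(i)] $\cJ^*(\cD)\oplus\operatorname{span}\{v\}\subseteq\cJ^*(\tD)$, and $\cJ^*(\tD)\nsubseteq\ker\tilde P$.
\item[(ii)] If $\Sigma(\tD)\neq\varnothing$, then the matrix
\[
A_\lambda:=\lambda I+M^\dagger(\tilde R-\lambda M\tilde P)\tilde P^\dagger
\]
belongs to $\Sigma(\tD)$ and satisfies $A_\lambda\tilde x_0=\lambda\tilde x_0$.
\item[(iii)] If $\Sigma(\tD)\neq\varnothing$, then $\tD$ is not informative for strong observability.
\end{enumerate}
\end{thm}
\proof
Put $S:=R-\lambda MP$ and $\tilde S:=\tilde R-\lambda M\tilde P$. By \eqref{design} and \eqref{attack}, each $\tilde Z$ agrees with $Z$ on $\cJ$ and sends $v$ to $z_Z$. Hence \eqref{targets} gives
\begin{equation}\label{key}
\tilde Pv=\tilde x_0,\qquad \tilde Sv=0,\qquad C\tilde Pv=0.
\end{equation}

(i) For either dataset, \eqref{inv} is unaffected when $R$ is replaced by $S$, because its right-hand side is a subspace containing $MP\cK\times\{0\}$. Let $\cK:=\cJ\oplus\operatorname{span}\{v\}$, where the sum is direct since $0\ne v\perp\cJ$. By \eqref{key} and the agreement on $\cJ$,
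\[
\begin{split}
\begin{bmatrix}\tilde S\\C\tilde P\end{bmatrix}\cK
=\begin{bmatrix}S\\CP\end{bmatrix}\cJ
&\subseteq MP\cJ\times\{0\}+\cW\\
&\subseteq M\tilde P\cK\times\{0\}+\cW.
\end{split}
\]
Thus $v\in\cK\subseteq\cJ^*(\tD)$, while $\tilde Pv\ne0$.

(ii) Any $A\in\Sigma(\tD)$ gives $\tilde S=M(A-\lambda I)\tilde P$, so that $MM^\dagger\tilde S=\tilde S=\tilde S\tilde P^\dagger\tilde P$. Therefore
\[
(A_\lambda-\lambda I)\tilde P=M^\dagger\tilde S.
\]
Multiplying on the left by $M$ gives $A_\lambda\in\Sigma(\tD)$. Multiplying on the right by $v$ gives $(A_\lambda-\lambda I)\tilde x_0=0$.

(iii) Started at $\tilde x_0\neq0$ with zero input, the model $A_\lambda$ has output $y_k=\lambda^kC\tilde x_0=0$ for all $k$.
\endproof

The relation $\cJ^*(\tD)\nsubseteq\ker\tilde P$ in (i) says that the attacked data fail the geometric test of \cite{Eising}. It is the conclusion at which the proof of (iii) in \cite{Takaki} ends, and it holds whether or not a model exists. If $\Sigma(\tD)$ is empty, however, Definition~\ref{def:inf} is satisfied vacuously. The next result tells exactly when a nonsingular attack avoids this case.

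\begin{prp}\label{cons}
Let $\cD$ be generated by \eqref{plant}, and let $\tD$ be as in Theorem~\ref{main} with $\Phi_{X_-}$ nonsingular. Then $\Sigma(\tD)\ne\varnothing$ if and only if
\begin{equation}\label{out}
\im(\tilde Y_--C\tilde X_--D\tilde U_-)\subseteq\im F.
\end{equation}
\end{prp}
\vspace{1mm}
\proof
The equation $MA\tilde P=\tilde R$ is solvable if and only if $\ker\tilde P\subseteq\ker\tilde R$ and $\im\tilde R\subseteq\im M$. Indeed, these inclusions are necessary, and they make $M^\dagger\tilde R\tilde P^\dagger$ a solution. The first always holds: we have $\ker\tilde P=\ker P$, and $\tilde R=R=0$ on this space by \eqref{ker}. The second says that $Ne\in\im M$ for every column $e$ of the matrix on the left of \eqref{out}. Now $Ne\in\im M$ means that $Mx+Ne=0$ for some $x$, which by \eqref{MN} means $e\in\im F$.
\endproof

In particular, for nonsingular attacks the assumption in (ii) and (iii) is automatic when $F$ has full row rank. This covers the choice $M=I$, $N=0$ used for noise-free data in \cite{Takaki}, which discards the output equation and corresponds to $E=0$, $F=I$ in \eqref{MN}.

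\section{Minimum norm attacks}
Let the data be noise free, with $M=I$ and $N=0$. In \cite[Section~IV]{Takaki}, only $X_+$ is modified. The attacker takes $v\in\cJ^\perp\cap\ker(CX_-)$ and $\xi=\xi_{X_+}$ as in \eqref{design}, and sets $\tilde x_0=X_-v$ and $\tilde u_0=U_-v$. The entire perturbation is then
\begin{equation}\label{Delta}
\Delta=(\lambda X_-+BU_--X_+)v\,\xi^\T X_+.
\end{equation}
Following \cite{REising,Takaki}, define the distance to unobservability by
\[
d(A):=\inf_{\mu\in\mathbb C}\sigma_{\min}\begin{bmatrix}\mu I-A\\C\end{bmatrix}.
\]
Let $\sigma_+$ denote the smallest positive singular value.

\begin{thm}\label{norm}
In this setting, every perturbation \eqref{Delta} with $\lambda\in\mathbb C$ satisfies
\[
\|\Delta\|_{\rm F}\ge d(A)\,\sigma_+(X_-)\quad\text{for all }A\in\Sigma(\cD).
\]
\end{thm}
\vspace{1mm}
\proof
Since $X_+-BU_-=AX_-$, we have $\Delta v=(\lambda I-A)X_-v$. Also $CX_-v=0$, and $0\ne v\perp\ker X_-$ by \eqref{ker}. Hence $X_-\neq0$ and
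\[
\begin{split}
\|\Delta\|_{\rm F}\|v\|\ge\|\Delta v\|
&=\left\|\begin{bmatrix}\lambda I-A\\C\end{bmatrix}X_-v\right\|\\
&\ge d(A)\,\sigma_+(X_-)\|v\|.
\end{split}
\]
Dividing by $\|v\|$ completes the proof.
\endproof

Taking infima over $\lambda$, $v$, and $A$, and using $\sigma_+\ge\sigma_{\min}$, gives \cite[Theorem~2]{Takaki}.

\section{Numerical example}
We show that nonemptiness cannot be removed from Theorem~\ref{main}(iii), even under all the stated assumptions of \cite{Takaki}. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. Take $B=0$, $E=F=0_{2\times4}$, $\begin{bmatrix}M&N\end{bmatrix}=I_4$, and
\[
A_{\rm true}=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
C=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
D=\begin{bmatrix}0\\1\end{bmatrix}.
\]
The initial state $e_1$ and the inputs $u_0=0$, $u_1=1$ give
\[
X_-=Y_-=I_2,\quad X_+=A_{\rm true},\quad U_-=\begin{bmatrix}0&1\end{bmatrix}.
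\]
Here $\Sigma(\cD)=\{A_{\rm true}\}$. A zero output forces the first entries of $x_0$ and $A_{\rm true}x_0$ to vanish, so $x_0=0$ and the data are informative. Likewise, \eqref{inv} forces $\cJ\subseteq\operatorname{span}\{e_2\}$ and $A_{\rm true}\cJ\subseteq\cJ$, so $\cJ=\{0\}$.

Choose $v=\tilde x_0=e_2$, $\lambda=1$, and $\tilde u_0=2$. The pair $(\lambda,\tilde x_0)$ is an unobservable eigenpair of the virtual model $I_2$. The targets for $X_-,X_+,U_-,Y_-$ are $e_2,e_2,2,2e_2$, so all conditions of Proposition~\ref{feas} hold. Take $\xi_{U_-}=1$, and $\xi_Z=e_1+e_2$ for the other blocks. Then \eqref{design} holds, and the four maps $\Phi_Z$ have determinants $1,1,2,2$. The attack yields $\tilde X_-=I_2$, $\tilde U_-=\begin{bmatrix}0&2\end{bmatrix}$, and
\[
\tilde Y_-=\begin{bmatrix}1&0\\1&2\end{bmatrix},\quad
\tilde Y_--C\tilde X_--D\tilde U_-=\begin{bmatrix}0&0\\1&0\end{bmatrix}.
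\]
Since $F=0$, Proposition~\ref{cons} gives $\Sigma(\tD)=\varnothing$. The attacked data thus fail the geometric test, yet they are vacuously informative in the sense of Definition~\ref{def:inf}.

\section{Conclusion}
A shift by the injected eigenvalue reduces the main theorem of \cite{Takaki} to the relations \eqref{key} and the agreement of the two datasets on $\cJ$. The coefficient space always grows. Whenever the attacked data admit a model, the explicit matrix $A_\lambda$ carries the malicious eigenpair and witnesses the loss of informativity. For nonsingular attacks, a model exists exactly when the attacked output residual can be attributed to measurement noise.

\end{document}
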